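\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{One Plus the Elasticity: The Exact Nonuniform Measurement Threshold of $J$-Minimization for Saturating Penalties and Large Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many noiseless linear measurements are needed for a given $K$-sparse vector in $\R^N$ to be, with high probability, the unique global minimizer of a separable concave penalty $J(x)=\sum_i f(x_i)$. The random measurement matrix may be designed freely, but independently of the vector. Let $p$ be the order of vanishing of $f$ at the origin. It equals the maximum elasticity of $f$ when the elasticity $tf'(t)/f(t)$ is non-increasing. We prove that, for every sparsity promoting function and every fixed signal amplitude, any design needs at least $(1+p-o(1))K$ measurements as $K$ and $N/K$ tend to infinity. We then show that this constant is exact for \emph{saturating} penalties, those whose elasticity tends to zero at infinity. For every $\eta>0$, all large $K$ and every $N$, $(1+p+\eta)K$ measurements suffice, provided the nonzero entries exceed a constant independent of $K$ and $N$ and have bounded dynamic range. The last condition is not needed when $f$ is bounded. In particular, as the amplitude grows, the optimal number of measurements per nonzero entry tends to $1+p$ for the Lorentzian $\ln(1+|t|^p)$ and for the concave exponential $1-e^{-|t|^p}$. The matrices place their columns on Cantor sets of dimension slightly larger than $p$.
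\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Overview}
Compressed sensing~\cite{CRT,Donoho} seeks a vector $x\in\R^N$ with at most $K$ nonzero entries from measurements $y=\Phi x$, where $\Phi\in\R^{M\times N}$. A widely used family of decoders is \emph{$J$-minimization},
\begin{equation}
P_f:\qquad \min_{x'\in\R^N}\ J(x')=\sum_{i=1}^N f(x'_i)\quad\text{s.t.}\quad \Phi x'=y,
\end{equation}
where $f$ is even, and is increasing and concave on $[0,\infty)$. The choice $f(t)=|t|$ gives basis pursuit. Nonconvex choices include $|t|^p$, the concave exponential $1-e^{-|t|^p}$~\cite{BM} and the Lorentzian or log-sum penalty $\ln(1+|t|^p)$~\cite{CBA,CWB}.

The reason for accepting a nonconvex program is the hope of using fewer measurements. The benchmark is $l_0$ minimization, which recovers a given $K$-sparse vector almost surely from $K+1$ Gaussian measurements. For a signal whose nonzero entries are all large, the last two penalties look very much like $l_0$. One might therefore expect them to approach this benchmark once the amplitude is large and the matrix is well chosen. We show that in high dimension they do not, and we determine exactly how close they come.

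\subsection{Relevant literature on $J$-minimization and measurement thresholds}
Gribonval and Nielsen~\cite{GN} characterized \emph{uniform} recovery by $P_f$, that is, recovery of all $K$-sparse vectors with one matrix, through a null space property. Chen and Gu~\cite{CG} showed that weakly convex penalties have the same null space constant as $l_1$. For $l_p$, the number of measurements needed for uniform recovery has order $K+pK\ln(N/K)$, by the upper bound of Chartrand and Staneva~\cite{CS} and the lower bound of Foucart, Pajor, Rauhut and Ullrich~\cite{FPRU}.

Our starting point is the work of Mukhopadhyay~\cite{Muk}, who bounded the null space constant of a general penalty with the help of its scale function and its \emph{elasticity} $\psi(t)=tf'(t)/f(t)$. That paper also makes two contrasting observations about matrices with a one-dimensional null space. The functions $|t|^p$, $\ln(1+|t|^p)$ and $1-e^{-|t|^p}$, which share the maximum elasticity $p$, have the same null space constant. Yet, in an example with $K=1$, the last two recover signals of large amplitude that $l_p$ does not. The paper closes by asking how the maximum elasticity affects recovery, with computational aspects chiefly in mind. We study its effect on the number of measurements.

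For \emph{nonuniform} recovery, where one signal is fixed before the matrix is drawn, exact thresholds have been studied mainly for Gaussian matrices. Basis pursuit needs about $2K\ln(N/K)$ Gaussian measurements when $K\ll N$~\cite{DT}. For nonconvex penalties there are rigorous bounds~\cite{WXT,Sto} and analyses based on message passing and the replica method~\cite{ZMW,MRO}. In particular, the analysis in~\cite{MRO} suggests that, at a fixed ratio $K/N$, the log-sum penalty reaches the limit $M=K$ as its smoothing parameter vanishes. Other decoders are known to succeed with $O(K)$ designed measurements~\cite{SHOFA}, or even with $K+o(N)$ when the signal distribution is known~\cite{WV,KMSSZ,DJM}. We know of no published result that identifies the best constant, over all matrices, for a nonconvex penalty. This leaves the following questions.
\begin{enumerate}
\item Does the shape of $f$ impose a limit on $M/K$ that no matrix can overcome?
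\item Can a large but fixed amplitude remove the factor $\ln(N/K)$, and how small can it make $M/K$?
\item Which feature of $f$ determines the answer?
\end{enumerate}

\subsection{Contribution and Organization}
All three answers are expressed by one number, the order $p_f$ to which $f$ vanishes at the origin. Section~\ref{sec:prelim} introduces it together with the recovery model. Section~\ref{sec:lower} shows that, for every $f$ and every fixed amplitude, no random matrix with at most $(1+p_f-\eta)K$ rows succeeds once $K$ and $N/K$ are large. Section~\ref{sec:upper} constructs a matrix that attains this bound, up to $\eta K$ and for every $N$, when the signal lies in a range where $f$ is nearly flat. Section~\ref{sec:threshold} combines the two into the exact threshold $1+p_f$. It holds for penalties whose elasticity vanishes at infinity, in the limit of large amplitude, with a bounded dynamic range unless $f$ is bounded. The longer proofs are in the Appendix.

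The results concern global minimizers and noiseless data. We give no efficient algorithm, and the constants are far too large for simulation.

Several ingredients have precedents. Hashing coordinates into buckets and encoding a position in a ratio of measurements is used by combinatorial decoders such as~\cite{SHOFA}. Rounds of geometrically decreasing size appear in~\cite{GLPS}. Compressing a set to its fractal dimension by a random projection is the theme of~\cite{WV,OR}, and volume arguments underlie the uniform lower bound of~\cite{FPRU}. The new points are a mechanism that turns an approximate collision of two sparse vectors into an exact failure of $P_f$, and a design in which the dimension of the set of columns is matched to the elasticity.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $[N]=\{1,\dots,N\}$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, $\Phi_S$ is the submatrix with columns in $S$, and $\|x\|_0$ is the number of nonzero entries of $x$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. We denote by $\sigma_s(x)$ the $l_1$ norm of what remains of $x$ after its $s$ largest entries in magnitude are deleted. Ties are broken arbitrarily.

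\subsection{Definitions}
\begin{define}[\cite{Muk}]
An even function $f:\R\to\R$ with $f(0)=0$ is \emph{sparsity promoting} if it is continuous and strictly increasing on $[0,\infty)$, and concave and differentiable on $(0,\infty)$. Its \emph{elasticity} is $\psi(t)=tf'(t)/f(t)$ for $t>0$, and its \emph{maximum elasticity} is $L_\psi=\sup_{t>0}\psi(t)$.
\end{define}
Such a function is subadditive on $\R$. On $(0,\infty)$ its derivative is positive and $f(t)/t$ is non-increasing.

\begin{define}
For $\lambda>0$ and $Q\in[2,\infty]$, let $\cX(K,\lambda,Q)$ be the set of $x\in\R^N$ with $\|x\|_0\le K$ whose nonzero entries satisfy $\lambda\le|x_i|\le Q\lambda$. A matrix $\Phi$ \emph{recovers} $x$ if $x$ is the unique solution of $P_f$ with $y=\Phi x$. For $\eps\in(0,1)$, let $M^*=M^*(f,K,N,\lambda,Q,\eps)$ be the least $M$ for which some random $M\times N$ matrix satisfies
\[
\PP(\Phi\text{ recovers }x)\ge1-\eps\qquad\text{for each }x\in\cX(K,\lambda,Q).
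\]
\end{define}
The distribution of the matrix is unrestricted and may depend on all the parameters.

\subsection{Two useful lemmas}
\begin{lem}\label{lem:nsp}
There is an absolute constant $C_0$ with the following property. For all positive integers $t$ and $L$, some matrix with $L$ columns and at most $C_0t\ln(e+L/t)$ rows has only null vectors $v$ that satisfy
\[
\|v\|_1\le2\sigma_t(v),\qquad \|v_T\|_1\le\sqrt{|T|/t}\,\|v\|_1\quad\text{whenever }|T|\le t .
\]
\end{lem}
\begin{proof}
If $L\le2t$, take the identity. Otherwise there is a matrix of the stated size with restricted isometry constant $\delta_{2t}\le1/2$~\cite[Theorem 9.27]{FR}. Its null vectors satisfy $\|v_T\|\le t^{-1/2}\|v_{T^c}\|_1$ for all $|T|\le t$~\cite[Theorem 6.13]{FR}. Both claims follow from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:gauss}
Let $G$ be an $M\times L$ matrix with independent standard normal entries. Then $\PP(\|G\|>2\sqrt M+\sqrt L)\le e^{-M/2}$, and $\PP(\|Gv\|\le s\sqrt M)\le(\sqrt e\,s)^M$ for each unit vector $v$ and each $s>0$.
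\end{lem}
The first bound is~\cite[Theorem 9.26]{FR}, and the second is the Chernoff bound for a chi-squared variable.

\subsection{Elasticity at the origin and at infinity}
\begin{define}
The \emph{order} of $f$ at the origin is
\[
p_f=\limsup_{t\downarrow0}\frac{\ln f(t)}{\ln t}\in[0,1].
\]
We call $f$ \emph{saturating} if $\psi(t)\to0$ as $t\to\infty$.
\end{define}
Replacing $f(t)$ by $af(bt)$, with $a,b>0$, does not change $p_f$. If $\psi$ has a limit at $0$, that limit equals $p_f$ by l'H\^opital's rule. Thus $p_f=L_\psi$ whenever $\psi$ is non-increasing. Every bounded $f$ is saturating, because $tf'(t)\le2(f(t)-f(t/2))$. Table~\ref{tab} lists examples, based on the elasticities computed in~\cite{Muk}, together with the conclusions of Section~\ref{sec:threshold}.

\begin{table}[h]
\centering
\caption{Measurements per nonzero entry as $K$ and $N/K$ tend to infinity, for $0<p\le1$ and finite $Q$.}\label{tab}
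\begin{tabular}{|c|c|c|c|}
\hline
$f(t)$ & $p_f$ & saturating & $M^*/K$\\ \hline
$\ln(1+|t|^p)$ & $p$ & yes & tends to $1+p$ as $\lambda\to\infty$\\
$1-e^{-|t|^p}$ & $p$ & yes & tends to $1+p$ as $\lambda\to\infty$\\
$|t|^p$ & $p$ & no & at least $1+p$\\
$\int|t|^s\,d\nu(s)$, $\operatorname{supp}\nu\subset(0,1]$ & $p_1=\min\operatorname{supp}\nu$ & no & at least $1+p_1$\\ \hline
\end{tabular}
\end{table}

\section{Lower bound for all matrices}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $f$ be any sparsity promoting function, and let $\lambda,\eta,\eps>0$. There are $D_0$ and $K_0$, depending only on $f,\lambda,\eta,\eps$, such that the following holds for $K\ge K_0$ and $N\ge D_0K$. For every random matrix $\Phi$ with $N$ columns and at most $(1+p_f-\eta)K$ rows, some $x\in\cX(K,\lambda,2)$ satisfies $\PP(\Phi\text{ recovers }x)\le\eps$.
\end{thm}
\begin{proof}
See \ref{app:lower}.
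\end{proof}

The constant can be understood as follows. Use only $DK$ columns, and observe the measurements to a precision $r$. They can then carry about $M\ln(1/r)$ nats. The amplitudes use $K\ln(1/r)$ of these and the support needs $K\ln D$. If $M/K<1+\ln D/\ln(1/r)$, a typical signal therefore has a rival with a substantially different support and almost the same measurements.

Correcting the discrepancy costs about $Kf(r)$, so the rival is not yet better. Now add further random nonzero entries to the signal. A fraction of order $1/D$ of them falls on the support of the rival, with opposite sign, and the rival saves a constant at each such position. It wins when $1/D\gg f(r)\approx r^{p_f}$. The two requirements on $D$ are compatible when $M/K<1+p_f$.

\section{A design that attains the bound}\label{sec:upper}

\subsection{The matrix}
Fix $p\in(0,1]$ and $\eta\in(0,1)$, and put $\alpha=\eta/40$ and $\Gamma=2^{2/p}$. Choose $d\in(p,p+\eta/4)$ with $d\ne1$, and let $n=1+\lceil d\rceil$. Then $n\in\{2,3\}$, $d<n-1$ and $n\le2(1+d)$. For an integer $q$, set $\Lambda=q^{n-1}$ and $\beta=\Lambda^{-1/d}$. Since $p<d<n-1$, we can fix $q$ so large that
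\begin{equation}\label{eq:q}
\beta\le\frac1{8q},\qquad \Gamma^2\beta^{d/p-1}\le\frac12,\qquad \sqrt\Lambda\ge4\Gamma .
\end{equation}
A constant $\delta\in(0,1/10]$ is fixed below. Let $B=\lceil4eK/\delta\rceil$ and $h=\lceil2\log_\Lambda K\rceil$.

\emph{Leaves and cells.} A \emph{leaf} is a tuple $\ell=(b,\xi_1,\dots,\xi_h)$ with $b\in[B]$ and digits $\xi_j\in\{0,\dots,q-1\}^{n-1}$. Let $\cL$ be the set of leaves. To each leaf attach
\[
\theta_\ell=\frac1{4q}\sum_{j=1}^h\beta^{j-1}\xi_j\in\R^{n-1},\qquad v_\ell=(1,\theta_\ell)\in\R^n .
\]
The set $\Theta$ of all the $\theta_\ell$ is a finite stage of a Cantor set of dimension $d$. We have $\|\theta_\ell\|_1\le1$ and $\|v_\ell\|_1\le2$. Summing geometric series and using~\eqref{eq:q} gives, for $0\le j\le h$:
\begin{itemize}
\item[(P1)] points of $\Theta$ with the same first $j$ digits are within $l_1$ distance $\beta^j$;
\item[(P2)] points of $\Theta$ at $l_\infty$ distance less than $\beta^j$ have the same first $j$ digits.
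\end{itemize}
A \emph{cell of level $j$} is the set of all leaves with prescribed $b,\xi_1,\dots,\xi_j$. These cells form a partition $\cP_j$ of $\cL$ with $B\Lambda^j$ parts, and the cells of level $h$ are single leaves. For $z\in\R^{\cL}$ and a cell $c$, define
\[
m_c(z)=\sum_{\ell\in c}z_\ell v_\ell\in\R^n,\qquad m^{(j)}(z)=(m_c(z))_{c\in\cP_j}.
\]

\emph{Measurements on the leaves.} The matrix $\Phi_0$ acts on $z\in\R^{\cL}$ and has two kinds of rows.
\begin{enumerate}
\item The main rows compute $G\,m^{(0)}(z)$. Here $G$ is a standard Gaussian matrix with $M_0=\lceil(1+p+3\eta/4)K\rceil$ rows and $nB$ columns.
\item For $1\le j\le h$, let
\[
s_j=10\delta K2^{1-j},\qquad t_j=\lceil11s_j\rceil+3 .
\]
The auxiliary rows of level $j$ apply the matrix of Lemma~\ref{lem:nsp}, with $t=t_j$ and $L=B\Lambda^j$, to each of the $n$ coordinates of $m^{(j)}(z)$.
\end{enumerate}

\emph{Hashing.} Send each $i\in[N]$ to an independent uniformly random leaf. Let $H:\R^N\to\R^{\cL}$ add up the entries sent to the same leaf, and let $\gamma\in\R^N$ be a standard Gaussian vector. With $G,H,\gamma$ independent, the measurement matrix is
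\begin{equation}\label{eq:Phi}
\Phi=\begin{bmatrix}\Phi_0H\\ \gamma^\top\end{bmatrix}.
\end{equation}
We have $t_j\le220\delta K2^{-j}+4$ and $B\Lambda^j/t_j\le\delta^{-2}(2\Lambda)^j$. Hence there are at most $C\delta K\ln(\Lambda/\delta)+O(\ln^2K)$ auxiliary rows, with $C$ absolute. Fix $\delta$ so small that the first term is at most $\eta K/8$. For large $K$, the matrix $\Phi$ then has at most $(1+p+\eta)K$ rows.

\subsection{Recovery guarantee}
The vector $m^{(0)}(x)$ of a $K$-sparse $x$ has up to $nK$ nonzero coordinates, which can exceed the number of main rows. The next lemma says that these rows nevertheless determine it stably. The reason is that a single nonzero entry has only $1+d$ degrees of freedom.

\begin{lem}\label{lem:main}
Let $k'=\lceil\alpha K\rceil$. There is a constant $C_*$, depending only on $p$ and $\eta$, such that the following holds for all large $K$. For each fixed $x\in\R^{\cL}$ with $\|x\|_0\le K$, with probability at least $1-2e^{-K/2}$, every $x'\in\R^{\cL}$ with $G\,m^{(0)}(x'-x)=0$ satisfies
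\[
\|m^{(0)}(x'-x)\|_1\le C_*\,\sigma_{K+k'}(x').
\]
\end{lem}
\begin{proof}
See \ref{app:main}.
\end{proof}

\begin{thm}\label{thm:upper}
For every $p\in(0,1]$ and $\eta\in(0,1)$ there are $\tau\in(0,1)$, $K_0$ and a sequence $\eps_K\to0$ with the following property. Let $K\ge K_0$ and let $N$ be arbitrary. Let $f$ be sparsity promoting and let $x\in\R^N$ have $\|x\|_0\le K$. Suppose that, for some $A>0$,
\begin{enumerate}
\item[(i)] $f(t)\ge f(A)(t/A)^p$ for $0\le t\le A$;
\item[(ii)] every nonzero entry of $x$ satisfies $|x_i|\ge A/\tau$ and $f(x_i)\le(1+\tau)f(A)$.
\end{enumerate}
Then the matrix~\eqref{eq:Phi}, which has at most $(1+p+\eta)K$ rows, recovers $x$ with probability at least $1-\eps_K$.
\end{thm}
\begin{proof}
See \ref{app:upper}.
\end{proof}

The matrix depends neither on $f$ nor on $A$. The inequality $d>p$ enters in the following way. Suppose a rival spends penalty $uK$ outside its $\|x\|_0$ largest entries. By Lemma~\ref{lem:main}, it must reproduce most positions $\theta_\ell$ of the signal to precision about $u^{1/p}$. At that precision only a fraction of roughly $u^{d/p}$ of the entries of the signal remain unresolved. Merging these entries saves much less than $uK$, and condition (ii) prevents any significant saving on the others.

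\section{The exact threshold and a few special functions}\label{sec:threshold}

\begin{thm}\label{thm:exact}
Let $f$ be a saturating sparsity promoting function, and let $\eps\in(0,1)$. Let $Q\in[2,\infty)$; if $f$ is bounded, $Q=\infty$ is also allowed. For every $\eta>0$ there is $\lambda_0$ such that, for each fixed $\lambda\ge\lambda_0$,
\[
1+p_f-\eta\ \le\ \frac{M^*(f,K,N,\lambda,Q,\eps)}{K}\ \le\ 1+p_f+\eta
\]
whenever $K$ and $N/K$ are sufficiently large. The lower bound holds for every fixed $\lambda>0$. The upper bound holds for every $N$.
\end{thm}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, applied with a success probability smaller than $1-\eps$.

For the upper bound assume $\eta<1$, and put $p=\min\{1,p_f+\eta/2\}$. Take $\tau$ from Theorem~\ref{thm:upper} for the pair $(p,\eta/2)$, and let $A=\tau\lambda$.

If $p=1$, condition (i) follows from concavity. Otherwise $p>p_f$, so $f(t)/t^p\to\infty$ as $t\downarrow0$. Since $\psi(t)\to0$ at infinity, $f(t)/t^p$ decreases to $0$ on some interval $[t_0,\infty)$. It has a positive infimum on $(0,t_0]$. So for large $A$ its minimum over $(0,A]$ is attained at $A$, which is (i).

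For finite $Q$,
\[
\frac{f(Q\lambda)}{f(A)}\le(Q/\tau)^{\sup_{t\ge A}\psi(t)}\longrightarrow1\qquad(\lambda\to\infty).
\]
For bounded $f$, also $\sup f/f(A)\to1$. Hence (ii) holds on all of $\cX(K,\lambda,Q)$ when $\lambda$ is large.
\end{proof}

\begin{cor}\label{cor}
Fix $\eps\in(0,1)$ and $p\in(0,1]$. Consider the limit points of $M^*/K$ as $K\to\infty$ and $N/K\to\infty$.
\begin{enumerate}
\item For $f(t)=1-e^{-|t|^p}$ with any $Q\in[2,\infty]$, and for $f(t)=\ln(1+|t|^p)$ with any $Q\in[2,\infty)$, they converge to $1+p$ as $\lambda\to\infty$.
\item For $f(t)=|t|^p$ they are at least $1+p$. In particular, they are at least $2$ for basis pursuit.
\item For $f(t)=|t|^p$ and fixed $Q\in[2,\infty)$, they converge to $1$ as $p\downarrow0$.
\end{enumerate}
\end{cor}
\begin{proof}
Parts 1 and 2 are instances of Theorems~\ref{thm:exact} and~\ref{thm:lower}. For part 3, apply Theorem~\ref{thm:upper} with exponent $\eta$ and $A=\tau\lambda$. Condition (i) holds for $|t|^p$ when $p\le\eta$, and (ii) holds when $(Q/\tau)^p\le1+\tau$. So at most $(1+2\eta)K$ measurements are needed for all small $p$.
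\end{proof}

We make the following remarks.

\textbf{1)} For a saturating penalty, $f(\lambda t)/f(\lambda)$ converges pointwise to the $l_0$ indicator as $\lambda\to\infty$. The threshold nevertheless converges to $1+p_f$ and not to the $l_0$ value $1$. For the log-sum penalty $\ln(1+|t|/\epsilon_0)$ with any fixed $\epsilon_0>0$ and any fixed signal amplitude, every design needs $(2-o(1))K$ measurements as $K$ and $N/K$ tend to infinity. This is compatible with~\cite{MRO}, where $K/N$ is fixed before $\epsilon_0$ tends to $0$.

\textbf{2)} For $p<1$ and large amplitudes, the Lorentzian and the concave exponential need strictly fewer measurements than basis pursuit needs with its best matrix. They also attain the value $1+p$ below which $l_p$ cannot go. This is a high-dimensional counterpart of the advantage at large amplitude observed in~\cite{Muk}.

\textbf{3)} For saturating penalties with monotonic elasticity, the threshold is $1+L_\psi$. Without monotonicity, $p_f$ can be smaller than $L_\psi$, and Theorem~\ref{thm:exact} shows that $p_f$ is the quantity that matters.

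\section{Conclusion}
We have determined the optimal number of noiseless measurements for nonuniform recovery by $J$-minimization, to first order and over all matrix designs. The result covers every saturating penalty in the limit of large amplitude, with bounded dynamic range when the penalty is unbounded. The answer is $(1+p_f)K$, and the lower bound is valid for every sparsity promoting function at every fixed amplitude. We do not know whether $l_p$ itself attains $1+p$. Other open problems are the exact ratio at a given finite amplitude, the case of amplitudes that grow polynomially with $K$, and whether an efficient algorithm can solve $P_f$ for our matrices.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Reductions}
Write $p=p_f$. If $\Phi$ has fewer than $K$ rows, no $x$ with $K$ nonzero entries is recovered. Indeed, $\Phi$ then has a nonzero null vector supported within the support of $x$, and $J$ is concave near $x$ along that direction. This settles $p=0$. For $p>0$ we may decrease $\eta$, so assume $\eta<p$. By rescaling, assume $\lambda=1$ and $f(1)=1$.

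In this appendix $C$ denotes absolute constants, and $\alpha=\eta/20$. By the definition of $p_f$, there are arbitrarily small $r>0$ with $f(r)\le r^{p-\eta/4}$. Fix one so small that
\begin{equation}\label{eq:r}
4r^{2\alpha}\le\frac\eps4,\quad 64f(r^\alpha)<\alpha f'(2)^2,\quad 128r^{\eta/4}\le\alpha^2,\quad D:=r^{-(p-\eta/2)}\ge2,
\end{equation}
and also $Cr^{3\alpha}\le1/2$ for the constant $C$ in~\eqref{eq:isolated} below. All $o(1)$ terms refer to $K\to\infty$ and are uniform in the matrix.

We exhibit a distribution on $\cX(K,1,2)$ under which each deterministic matrix succeeds with probability at most $\eps$. The theorem then follows from Fubini's theorem.

The signals and their rivals will use only the first $\lceil DK\rceil$ columns, so we may assume $N=\lceil DK\rceil$. Adding rows can only help recovery, and recovery depends only on the null space. We may therefore assume that $\Phi$ has $M=\lfloor(1+p-\eta)K\rfloor\in[K,2K]$ rows and that
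\[
\Phi\Phi^\top=(N/M)I .
\]
Small discrepancies can now be corrected cheaply:
\begin{equation}\label{eq:correct}
\|w\|\le s\sqrt M\quad\Longrightarrow\quad\text{there is $\zeta$ with $\Phi\zeta=w$ and $J(\zeta)\le Mf(s)$.}
\end{equation}
To see this, note that $(M/N)\Phi^\top w$ is a solution with $l_1$ norm at most $\sqrt M\|w\|\le sM$. Some solution of least $l_1$ norm has at most $M$ nonzero entries. Jensen's inequality gives the bound on $J$.

\subsection{The random signal}
Let $k=\lfloor(1-\alpha)K\rfloor$. Call a vector \emph{admissible} if it has exactly $k$ nonzero entries, all of magnitude in $[1,2]$. Let $x$ have a uniformly random support $S$ of size $k$, and independent nonzero entries uniform on $[-2,-1]\cup[1,2]$.

Let $x^+$ vanish on $S$. Outside $S$, let its entries independently take each of the values $\pm1$ with probability $\alpha K/(4N)$, and the value $0$ otherwise. The signal is $X=x+x^+$. With probability $1-o(1)$ we have $\|x^+\|_0\le\alpha K$, and then $X\in\cX(K,1,2)$.

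It suffices to prove that $\Phi$ recovers $X$ with probability at most $\eps/4+o(1)$, since we can then condition on this event. Note that $J(X)=J(x)+J(x^+)$. By subadditivity, if $x$ is not a minimizer, then neither is $X$.

\subsection{Degenerate supports}
Call $S$ \emph{degenerate} if more than $\alpha k$ singular values of $\Phi_S$ are smaller than $r^\alpha$. Fix such an $S$. Let $\Pi$ be the projection onto the span of the corresponding right singular vectors, and let $\vartheta>\alpha k$ be its rank.

For $i\in S$ put $g_i=\operatorname{sign}(x_i)f'(|x_i|)$, so that $f'(2)\le|g_i|\le1$. For every real $v$,
\begin{equation}\label{eq:taylor}
f(x_i+v)\le f(x_i)+g_iv+2v^2 .
\end{equation}
For $|v|\le1$ this follows from concavity. For $|v|>1$ it follows from $f(x_i+v)\le f(x_i)+|v|$.

Given the magnitudes $|x_i|$, the signs are independent and symmetric. Thus $\|\Pi g\|^2$ has mean at least $f'(2)^2\vartheta$ and variance at most $2\vartheta$. By Chebyshev's inequality, $\|\Pi g\|^2\ge f'(2)^2\alpha K/4$ with probability $1-o(1)$. In that case $v=-\Pi g/4$ satisfies
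\[
J(x+v)\le J(x)-\tfrac18\|\Pi g\|^2\le J(x)-\tfrac1{32}f'(2)^2\alpha K,\qquad\|\Phi v\|\le r^\alpha\sqrt M .
\]
By~\eqref{eq:correct}, the discrepancy $\Phi v$ can be removed at a cost of at most $2Kf(r^\alpha)$. By~\eqref{eq:r}, this is less than the gain. So the probability that $S$ is degenerate and $X$ is recovered is $o(1)$.

\subsection{Most signals have a rival}
A \emph{rival} of an admissible $x$ with support $S$ is an admissible $\tilde x$, with support $\tilde S$, such that
\[
|J(\tilde x)-J(x)|\le1,\qquad\|\Phi(x-\tilde x)\|\le2r\sqrt M,\qquad|\tilde S\setminus S|\ge\alpha K .
\]
For $w\in\R^M$ and $l\in\{0,\dots,2K\}$, let $\mathcal F(w,l)$ be the family of supports of admissible vectors $x$ that have no rival and satisfy $\lfloor J(x)\rfloor=l$ and $\|w-\Phi x\|\le r\sqrt M$. Any two members $S,\tilde S$ of this family have $|\tilde S\setminus S|<\alpha K$. Therefore
\begin{equation}\label{eq:list}
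|\mathcal F(w,l)|\le2^K\Big(\frac{eN}{\alpha K}\Big)^{\alpha K}\le C^KD^{\alpha K}.
\end{equation}

Let $W=\Phi x+Z$, where $Z$ is independent of $x$ and uniform on the ball of radius $r\sqrt M$. Given $S$, the density of the nonzero entries of $x$ is at most $C^K$ times the standard Gaussian density. The ball contains the cube $[-r,r]^M$, so the density of $Z$ is at most $C^K$ times that of $\mathcal N(0,r^2I)$. For nondegenerate $S$, the conditional density of $W$ is therefore bounded by
\begin{equation}\label{eq:density}
C^K\det(\Phi_S\Phi_S^\top+r^2I)^{-1/2}\le C^Kr^{-M+(1-\alpha)^2k}.
\end{equation}

The squared column norms of $\Phi$ sum to $N$, so $\mathbb E\|\Phi x\|^2\le4k\le4M$. By Markov's inequality and~\eqref{eq:r}, $\|\Phi x\|\le r^{-\alpha}\sqrt M$ except with probability $\eps/4$.

Consider the event that this inequality holds, $S$ is nondegenerate, and $x$ has no rival. On this event $S\in\mathcal F(W,l)$ for some $l$, and $W$ lies in the ball of radius $2r^{-\alpha}\sqrt M$, whose volume is at most $C^Kr^{-\alpha M}$. Each support has probability $\binom Nk^{-1}\le D^{-k}$. We integrate over $w$ in this ball and sum over $l$ and $S\in\mathcal F(w,l)$. By~\eqref{eq:list} and~\eqref{eq:density}, the event has probability at most
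\begin{equation}\label{eq:isolated}
(2K+1)\,C^K\,D^{\alpha K-k}\,r^{-(1+\alpha)M+(1-\alpha)^2k}\le(2K+1)\,r^{-2}\,(Cr^{3\alpha})^K=o(1).
\end{equation}
Here we used that the total exponent of $1/r$ is at most
\[
\big[(1+p-\eta+2\alpha)-(1-3\alpha)-(p-\eta/2-2\alpha)\big]K+2=-3\alpha K+2 .
\]

\subsection{A rival leads to failure}
Fix an $x$ that has a rival $\tilde x$, and then draw $x^+$. Let $Y$ count the indices $i\in\tilde S\setminus S$ at which $x_i^+=-\operatorname{sign}(\tilde x_i)$. This variable is binomial, with mean at least $\alpha^2K^2/(4N)\ge\alpha^2K/(8D)$. So $Y\ge\alpha^2K/(16D)$ with probability $1-o(1)$.

At each index counted by $Y$,
\[
f(\tilde x_i+x_i^+)\le f(1)\le f(\tilde x_i)+f(x_i^+)-1 .
\]
By~\eqref{eq:correct} and~\eqref{eq:r}, there is $\zeta$ with $\Phi\zeta=\Phi(x-\tilde x)$ and
\[
J(\zeta)\le Mf(2r)\le4Kr^{\eta/4}/D\le\alpha^2K/(32D).
\]
The vector $\tilde x+x^++\zeta$ has the same measurements as $X$, and
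\[
J(\tilde x+x^++\zeta)\le J(X)+1-Y+J(\zeta)\le J(X)+1-\frac{\alpha^2K}{32D}<J(X)
\]
for large $K$. Collecting the exceptional events, $X$ is recovered with probability at most $\eps/4+o(1)$. \qed

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
In this appendix $C$ denotes constants depending only on the parameters of the construction, and hence only on $p$ and $\eta$. Diameters are Euclidean. Let $k''=K+3k'$. For large $K$,
\begin{equation}\label{eq:count}
k''\le2K,\qquad M_0\le4K,\qquad M_0-(1+d)k''\ge\eta K/4 .
\end{equation}
Define the cone $\cC=\{y(1,\theta):y\in\R,\ \theta\in\Theta\}\subset\R^n$. Let $\Omega$ be the set of block vectors $w=(w_b)_{b\in[B]}$, with $w_b\in\R^n$, that admit \emph{types} $\omega_b\in\{0,1,2\}$ such that
\[
\sum_b\omega_b\le k'',\qquad w_b=0\ \text{ if }\omega_b=0,\qquad w_b\in\cC\ \text{ if }\omega_b=1 .
\]
Put $a=m^{(0)}(x)$. It has at most $K$ nonzero blocks.

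\subsection{Covering one block}
A subset of $\Theta$ of diameter at most $\varrho$ can be covered by $\Lambda^2(1+\varrho/s)^d$ sets of diameter at most $s$. Indeed, by (P2) its points share their first $j$ digits, where $j\le h$ is the largest index with $\beta^j>\varrho$ (take $j=0$ if there is none). Split the subset according to the following digits until (P1) gives diameter at most $s$, or until the digits run out. Each further digit multiplies the number of parts by at most $\Lambda=\beta^{-d}$, which gives the bound.

Next consider the part of $\cC$ inside any ball of radius $\varrho$. The first coordinates $y$ of its points lie in an interval of length $2\varrho$. Let $y_*(1,\theta_*)$ be a point of it with $|y_*|$ maximal; we may assume $y_*\ne0$. Every point $y(1,\theta)$ of it with $y\ne0$ satisfies
\[
|y_*|\,\|\theta-\theta_*\|\le\|y\theta-y_*\theta_*\|+|y-y_*|\,\|\theta\|\le4\varrho .
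\]
Cover the values of $y$ at precision $s/4$ and the values of $\theta$ at precision $s/(2|y_*|)$. This covers the part of $\cC$ in the ball by $C(1+\varrho/s)^{1+d}$ sets of diameter at most $s$.

The whole ball can be covered by $C(1+\varrho/s)^n$ such sets, and $n\le2(1+d)$. Thus, for $\omega\in\{1,2\}$, the possible values of a block of type $\omega$ in a ball of radius $\varrho$ are covered by
\begin{equation}\label{eq:block}
C(1+\varrho/s)^{(1+d)\omega}
\end{equation}
sets of diameter at most $s$.

\subsection{Covering at one scale}
Let $R>0$ and $\kappa\in(0,1/2)$. We claim that $\{w\in\Omega:\|w-a\|\le R\}$ can be covered by
\begin{equation}\label{eq:scale}
C^K\kappa^{-(1+d)k''}
\end{equation}
sets of diameter at most $\kappa R$. The same holds with $0$ in place of $a$.

For such a $w$, record its types. For each of the at most $2K$ blocks with $\omega_b\ne0$, also record the integer $i_b=\lceil\sqrt K\,\|w_b-a_b\|/R\rceil$. By the Cauchy--Schwarz inequality, $\sum_bi_b\le4K$. Hence there are at most $3^B2^{6K}\le C^K$ records.

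For a given record, apply~\eqref{eq:block} to each of these blocks, with $\varrho=i_bR/\sqrt K$ and $s=\kappa R/\sqrt{2K}$. Since $1+\varrho/s\le\kappa^{-1}e^{\sqrt2\,i_b}$, the product of the resulting bounds is at most $C^K\kappa^{-(1+d)k''}$. The product sets have diameter at most $\kappa R$, which proves the claim.

\subsection{Covering all scales}
Consider the set of directions
\[
\mathcal Y=\{(w-a)/\|w-a\|:\ w\in\Omega,\ w\ne a\}.
\]
The set $\Omega$ is a finite union of subspaces $V=\prod_bV_b$, where each $V_b$ is $\{0\}$, a line $\R(1,\theta)$ with $\theta\in\Theta$, or $\R^n$. Let $w\in V\setminus\{a\}$ and $\Delta=\operatorname{dist}(a,V)$. There are two cases.

If $\Delta\le\kappa\|w-a\|$, let $a'$ be the projection of $a$ onto $V$. The direction of $w-a$ is within $2\kappa$ of the direction of $w-a'$, which is a unit vector of $\Omega$. The unit vectors of $\Omega$ are covered by~\eqref{eq:scale} with center $0$ and $R=1$.

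Otherwise $\Delta\le\|w-a\|<\Delta/\kappa$. Now $\Delta$ is within a factor $\sqrt K$ of $\max_b\operatorname{dist}(a_b,V_b)$. As $V$ varies, this maximum takes at most $K(|\Theta|+1)$ nonzero values, and $|\Theta|=\Lambda^h\le\Lambda K^2$. For fixed $\kappa$, the norm $\|w-a\|$ therefore lies in one of polynomially many (in $K$) dyadic intervals $(R/2,R]$. This count does not depend on the sizes of the entries of $x$. For each interval apply~\eqref{eq:scale}. Normalization turns sets of diameter $\kappa R$ into sets of diameter at most $4\kappa$.

Consequently, for $K\ge K_0(\kappa)$, the set $\mathcal Y$ is covered by $C^K\kappa^{-(1+d)k''}$ sets of diameter at most $5\kappa$, where $C$ does not depend on $\kappa$.

\subsection{The Gaussian estimate}
By Lemma~\ref{lem:gauss}, there is a constant $U\ge1$ such that $\|G\|\le U\sqrt{M_0}$ except with probability $e^{-K/2}$. Choose a point of $\mathcal Y$ in each covering set that meets $\mathcal Y$. By Lemma~\ref{lem:gauss} and~\eqref{eq:count}, the probability that some chosen point $v$ has $\|Gv\|\le6\kappa U\sqrt{M_0}$ is at most
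\[
C^K\kappa^{-(1+d)k''}(10\kappa U)^{M_0}\le\big(C(10U)^4\kappa^{\eta/4}\big)^K .
\]
Fix $\kappa$ so small that this is at most $e^{-K}$. Outside the two exceptional events, every $v\in\mathcal Y$ has $\|Gv\|\ge\kappa U\sqrt{M_0}$. Hence
\begin{equation}\label{eq:embed}
\|G(w-a)\|\ge\kappa\|G\|\,\|w-a\|\qquad\text{for all }w\in\Omega .
\end{equation}

Now let $G\,m^{(0)}(x'-x)=0$. Write $x'=x^{\rm head}+x^{\rm tail}$, where the head consists of the $K+k'$ largest entries. Let $\zeta$ be $m^{(0)}(x^{\rm tail})$ with its $k'$ blocks of largest $l_1$ norm set to zero. Then
\[
\|\zeta\|\le\|m^{(0)}(x^{\rm tail})\|_1/\sqrt{k'}\le2\sigma_{K+k'}(x')/\sqrt{k'} .
\]
The vector $w=m^{(0)}(x')-\zeta$ belongs to $\Omega$. To see this, give type $2$ to the $k'$ selected blocks and to the blocks containing two or more head entries. Give type $1$ to the other blocks containing one head entry. The types sum to at most $K+3k'$.

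Since $G(w-a)=-G\zeta$, inequality~\eqref{eq:embed} gives $\|w-a\|\le\|\zeta\|/\kappa$. Thus
\[
\|m^{(0)}(x'-x)\|_1\le\sqrt{nB}\,(1+1/\kappa)\|\zeta\|\le2(1+1/\kappa)\sqrt{nB/k'}\;\sigma_{K+k'}(x').
\]
The ratio $B/k'$ is bounded, and the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
By rescaling $x$ and $f$, assume $A=1$ and $f(1)=1$. The hypotheses become
\begin{equation}\label{eq:hyp}
f(t)\ge\min\{|t|^p,1\},\qquad\text{and}\qquad|x_i|\ge1/\tau,\quad f(x_i)\le1+\tau\quad\text{on the support of }x .
\end{equation}
We set
\begin{equation}\label{eq:tau}
C_1=\max\{C_*\alpha^{-1/p},\,16\delta^{-1/p}\},\qquad
\tau=\min\Big\{\alpha,\ \frac{\delta\beta}{C_1\Gamma},\ \frac1{20C_1\Gamma^2}\Big\}.
\end{equation}

\subsection{Collisions}
Call a support index \emph{isolated at level $j$} if no other support index is hashed into the same cell of level $j$. Put $\delta_j=\delta(2/\Lambda)^j$ for $0\le j<h$, and $\delta_h=0$. We claim that, with probability $1-o(1)$,
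\begin{equation}\label{eq:coll}
\text{for each $j\le h$, at most $\delta_jK$ support indices are not isolated at level $j$.}
\end{equation}

Reveal the leaves of the support indices one at a time. Let $Y_j$ count those that land in an already occupied cell of level $j$. The number of non-isolated indices is at most $2Y_j$. The variable $Y_j$ is stochastically dominated by a binomial variable with mean $K^2/(B\Lambda^j)$.

For $j<h$, a violation of~\eqref{eq:coll} forces $Y_j\ge y_j:=\max\{1,\delta_jK/2\}$. This has probability at most
\[
\Big(\frac{eK^2}{B\Lambda^jy_j}\Big)^{y_j}\le\Big(\frac{2eK}{B\Lambda^j\delta_j}\Big)^{y_j}\le2^{-(j+1)y_j}.
\]
The sum of these bounds tends to $0$ by dominated convergence. For $j=h$ the probability is at most $K^2/(B\Lambda^h)\le1/K$. This proves the claim, uniformly in $x$ and $N$.

Under~\eqref{eq:coll}, the vector $Hx$ has the same nonzero entries as $x$. Condition on $H$, and assume also the conclusion of Lemma~\ref{lem:main} for $Hx$. The next three subsections show deterministically that $\Phi_0$ recovers $Hx$. In them we write $x$ for $Hx\in\R^{\cL}$ and $S$ for its support.

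\subsection{The excess of a competitor}
Let $\Phi_0x'=\Phi_0x$ and $J(x')\le J(x)$, and put $z=x'-x$. Let $E$ be the penalty of $x'$ after its $|S|$ largest entries are deleted, and let $u=E/K$. Then $u\le2$.

Suppose that $s\ge1$ is an integer and that the entry of $x'$ of rank $|S|+s+1$ has magnitude at most $1$. This entry and all smaller ones satisfy $|x'_\ell|^p\le f(x'_\ell)\le E/s$. Hence $|x'_\ell|\le(E/s)^{1/p-1}f(x'_\ell)$ for each of them, and
\begin{equation}\label{eq:tail}
\sigma_{|S|+s}(x')\le E^{1/p}s^{1-1/p}.
\end{equation}
The hypothesis holds for $s=k'$. Otherwise $J(x')>|S|+\alpha K\ge(1+\tau)|S|\ge J(x)$.

Write $\mu_j=\|m^{(j)}(z)\|_1$. Lemma~\ref{lem:main} and~\eqref{eq:tail} give
\begin{equation}\label{eq:base}
\mu_0\le C_1Ku^{1/p}.
\end{equation}
Let $j^*$ be the smallest $j\in\{0,\dots,h\}$ with $\delta_j\le u/10$.

\subsection{Passing to finer cells}
We prove by induction that
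\begin{equation}\label{eq:mu}
\mu_j\le C_1\Gamma^jKu^{1/p}\qquad(0\le j\le j^*).
\end{equation}
The case $j=0$ is~\eqref{eq:base}. Let $1\le j\le j^*$. Then
\begin{equation}\label{eq:u}
u<10\delta_{j-1}\le(2\beta^d)^{j-1},\qquad E<10\delta_{j-1}K\le s_j .
\end{equation}

Write $x'=x^{\rm big}+x^{\rm small}$, where $x^{\rm big}$ keeps the $|S|+\lceil s_j\rceil$ largest entries. We call the nonzero entries of $x^{\rm big}$ \emph{big}. Since $E<s_j$, every entry of $x^{\rm small}$ has penalty less than $1$, and hence magnitude less than $1$. So~\eqref{eq:tail} applies and gives
\[
\nu:=\|x^{\rm small}\|_1\le Ku^{1/p}(K/s_j)^{1/p-1}\le\delta^{-1/p}\Gamma^jKu^{1/p}.
\]
Combining this with the induction hypothesis, $\Gamma\ge4$ and~\eqref{eq:tau}, we obtain
\begin{equation}\label{eq:step}
\mu_{j-1}+4\nu\le\tfrac12C_1\Gamma^jKu^{1/p}.
\end{equation}

\emph{Regular cells.} Call $c\in\cP_{j-1}$ \emph{regular} if it contains exactly one leaf $i\in S$ and
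\[
\|m_c(z)\|_1+2\|x^{\rm small}_c\|_1<\beta^j/\tau .
\]
By~\eqref{eq:step}, \eqref{eq:u}, \eqref{eq:q} and~\eqref{eq:tau}, the number of cells violating this inequality is at most
\[
\tau\beta^{-j}C_1\Gamma^jKu^{1/p}\le\frac{\tau C_1\Gamma}{\beta}\,K\,(\Gamma^2\beta^{d/p-1})^{j-1}\le\delta K2^{1-j}\le s_j .
\]
At most $\delta_{j-1}K\le s_j$ leaves of $S$ are not isolated at level $j-1$. So there are at least $|S|-2s_j$ regular cells.

In a regular cell,
\begin{equation}\label{eq:reg}
\|m_c(x^{\rm big})-x_iv_i\|_1<\beta^j/\tau\le\beta^j|x_i| .
\end{equation}
In particular $m_c(x^{\rm big})\ne0$, so the cell contains a big entry.

\emph{Tame cells.} Call a regular cell \emph{tame} if it contains exactly one big entry, say $y$ at the leaf $\ell$. From
\[
x_i(\theta_\ell-\theta_i)=(y\theta_\ell-x_i\theta_i)-(y-x_i)\theta_\ell
\]
and~\eqref{eq:reg} we get $\|\theta_\ell-\theta_i\|_1<\beta^j$. By (P2), $\ell$ and $i$ lie in the same cell of level $j$.

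There are at most $|S|+s_j+1$ big entries, and each regular cell that is not tame contains at least two. The number of tame cells is therefore at least
\[
2(|S|-2s_j)-(|S|+s_j+1)=|S|-5s_j-1 .
\]
It follows that at most $5s_j+1$ leaves of $S$ and at most $6s_j+2$ big entries lie outside the tame cells. Call a cell of level $j$ \emph{exceptional} if it contains one of these. There are at most $11s_j+3\le t_j$ exceptional cells.

\emph{The remaining cells.} A non-exceptional cell $c'\in\cP_j$ is of one of two kinds. It may contain neither a leaf of $S$ nor a big entry, and then $\|m_{c'}(z)\|_1\le2\|x^{\rm small}_{c'}\|_1$. Otherwise it is the unique subcell of a tame cell $c$ that contains both, and then $\|m_{c'}(z)\|_1\le\|m_c(z)\|_1+2\|x^{\rm small}_c\|_1$. The sum of $\|m_{c'}(z)\|_1$ over all non-exceptional cells is thus at most $\mu_{j-1}+4\nu$.

The auxiliary rows of level $j$ vanish on $z$. Applying Lemma~\ref{lem:nsp} to each of the $n$ coordinates gives $\mu_j\le2(\mu_{j-1}+4\nu)$. Together with~\eqref{eq:step}, this proves~\eqref{eq:mu}.

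\subsection{Comparing the penalties}
If $E=0$, then $j^*=h$ and $\mu_h=0$. The cells of level $h$ are single leaves, so $z=0$. We now show that $E>0$ is impossible.

Let $S^*$ consist of the leaves of $S$ that are isolated at level $j^*$. Then $|S\setminus S^*|\le\delta_{j^*}K\le E/10$. For $i\in S^*$, let $c(i)$ be the cell containing $i$ at the first level at which $i$ is isolated. These cells are pairwise disjoint.

For $j\ge1$, at most $\delta_{j-1}K\le(4/\Lambda)^{j-1}t_j$ of them have level $j$. The second inequality of Lemma~\ref{lem:nsp}, together with~\eqref{eq:mu} and $\sqrt\Lambda\ge4\Gamma$, gives
\begin{equation}\label{eq:R}
\sum_{i\in S^*}\|m_{c(i)}(z)\|_1\le\mu_0+\sum_{j=1}^{j^*}\Big(\frac2{\sqrt\Lambda}\Big)^{j-1}\mu_j\le3C_1\Gamma Ku^{1/p}\le3C_1\Gamma^2E .
\end{equation}
The last step uses $u\le2$.

In each $c(i)$, select an entry $y_i$ of $x'$ of largest magnitude. Let $w$ be $x'$ with the selected entries set to zero. At most $|S|$ entries were removed, so $J(w)\ge E$. We claim that
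\begin{equation}\label{eq:local}
f(x_i)-f(y_i)\le2\tau\big(J(w_{c(i)})+\|m_{c(i)}(z)\|_1\big).
\end{equation}
Suppose first that $w_{c(i)}$ has an entry of magnitude at least $1$. Then $J(w_{c(i)})\ge1$ and $f(y_i)\ge1$, so by~\eqref{eq:hyp} the left side is at most $\tau$.

Otherwise $\|w_{c(i)}\|_1\le J(w_{c(i)})$ by~\eqref{eq:hyp}. The first coordinate of $m_{c(i)}(z)$ is $y_i-x_i+\sum_{\ell\in c(i)}w_\ell$. Therefore
\[
|x_i-y_i|\le J(w_{c(i)})+\|m_{c(i)}(z)\|_1 .
\]
Since $f(t)/t$ is non-increasing,
\[
f(x_i)-f(y_i)\le f(x_i)\frac{|x_i-y_i|}{|x_i|}\le2\tau|x_i-y_i| .
\]
This proves~\eqref{eq:local}.

Each leaf of $S\setminus S^*$ contributes at most $2$ to $J(x)$. Summing~\eqref{eq:local} and using~\eqref{eq:R} and~\eqref{eq:tau}, we find
\[
J(x')-J(x)\ge(1-2\tau)J(w)-6\tau C_1\Gamma^2E-\frac E5\ge\Big(1-\frac1{20}-\frac3{10}-\frac15\Big)E>0 .
\]
This contradicts $J(x')\le J(x)$. Hence $\Phi_0$ recovers the hashed signal.

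\subsection{Returning to $\R^N$}
Let $x\in\R^N$ again denote the original signal. Suppose that $\Phi x'=\Phi x$ and $J(x')\le J(x)$. By subadditivity and the absence of collisions at level $h$,
\[
J(Hx')\le J(x')\le J(x)=J(Hx).
\]
Since $\Phi_0$ recovers $Hx$, we get $Hx'=Hx$. Moreover, subadditivity holds with equality at every leaf. In particular, $x'$ vanishes on all indices hashed to leaves outside the support of $Hx$.

Consider the indices hashed to the leaf of a support index $i$. The entries of $x'$ there sum to $x_i$, and their penalties sum to $f(x_i)$. We show that only one of them is nonzero. If one has magnitude at least $|x_i|$, any second nonzero entry would make the penalty exceed $f(x_i)$.

Suppose instead that all have magnitude less than $|x_i|$. The function $f$ is concave and not linear on $[0,|x_i|]$, because $f(1)=1$ and $f(x_i)\le1+\tau<|x_i|$. Hence $f(t)>t\,f(x_i)/|x_i|$ for $0<t<|x_i|$, and again the penalty would exceed $f(x_i)$.

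Thus $x'$ is obtained from $x$ by moving each nonzero entry to an index with the same leaf. Given $H$, there are finitely many such vectors. Almost surely, each of them other than $x$ has $\gamma^\top(x'-x)\ne0$. Therefore $x'=x$.

The total failure probability is at most that of~\eqref{eq:coll} plus $2e^{-K/2}$. It tends to $0$ uniformly in $x$, $f$ and $N$. \qed

\begin{thebibliography}{99}
\bibitem{SHOFA} M. Bakshi, S. Jaggi, S. Cai, M. Chen, SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits, IEEE Trans. Inf. Theory 62 (2016).
\bibitem{BM} P. S. Bradley, O. L. Mangasarian, Feature selection via concave minimization and support vector machines, Proc. ICML, 1998.
\bibitem{CRT} E. J. Cand\`es, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, IEEE Trans. Inf. Theory 52 (2006).
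\bibitem{CWB} E. J. Cand\`es, M. B. Wakin, S. P. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, J. Fourier Anal. Appl. 14 (2008).
\bibitem{CBA} R. E. Carrillo, K. E. Barner, T. C. Aysal, Robust sampling and reconstruction methods for sparse signals in the presence of impulsive noise, IEEE J. Sel. Top. Signal Process. 4 (2010).
\bibitem{CS} R. Chartrand, V. Staneva, Restricted isometry properties and nonconvex compressive sensing, Inverse Problems 24 (2008).
\bibitem{CG} L. Chen, Y. Gu, The convergence guarantees of a non-convex approach for sparse recovery, IEEE Trans. Signal Process. 62 (2014).
\bibitem{Donoho} D. L. Donoho, Compressed sensing, IEEE Trans. Inf. Theory 52 (2006).
\bibitem{DJM} D. L. Donoho, A. Javanmard, A. Montanari, Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing, IEEE Trans. Inf. Theory 59 (2013).
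\bibitem{DT} D. L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009).
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, J. Complexity 26 (2010).
\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{GLPS} A. C. Gilbert, Y. Li, E. Porat, M. J. Strauss, Approximate sparse recovery: optimizing time and measurements, SIAM J. Comput. 41 (2012).
\bibitem{GN} R. Gribonval, M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal. 22 (2007).
\bibitem{KMSSZ} F. Krzakala, M. M\'ezard, F. Sausset, Y. F. Sun, L. Zdeborov\'a, Statistical-physics-based reconstruction in compressed sensing, Phys. Rev. X 2 (2012).
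\bibitem{MRO} K. Morita, F. Ricci-Tersenghi, M. Ohzeki, Phase transition in compressed sensing using log-sum penalty and adaptive smoothing, arXiv:2604.13511 (2026).
\bibitem{Muk} S. Mukhopadhyay, Sparse recovery analysis of generalized $J$-minimization with results for sparsity promoting functions with monotonic elasticity, arXiv:2010.09755 (2020).
\bibitem{OR} E. J. Olson, J. C. Robinson, Almost bi-Lipschitz embeddings and almost homogeneous sets, Trans. Amer. Math. Soc. 362 (2010).
\bibitem{Sto} M. Stojnic, Lifting $\ell_q$-optimization thresholds, arXiv:1306.3976 (2013).
\bibitem{WXT} M. Wang, W. Xu, A. Tang, On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$), IEEE Trans. Inf. Theory 57 (2011).
\bibitem{WV} Y. Wu, S. Verd\'u, R\'enyi information dimension: fundamental limits of almost lossless analog compression, IEEE Trans. Inf. Theory 56 (2010).
\bibitem{ZMW} L. Zheng, A. Maleki, H. Weng, X. Wang, T. Long, Does $\ell_p$-minimization outperform $\ell_1$-minimization?, IEEE Trans. Inf. Theory 63 (2017).
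\end{thebibliography}
\end{document}
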